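# Sharp adaptive classification of sparse high-dimensional data with feature blocks of any size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study binary classification in the sparse block-diagonal normal model of Pavlenko, Stepanova and Thompson, with two training samples of size $n$ and arbitrary unknown covariance blocks of size $d$. For fixed $d$, these authors proved that adaptive classification succeeds in a part of the classification region. We construct a classifier without tuning parameters that succeeds in the whole region. We then remove the restriction on $d$. The minimax classification boundary is found, with sharp constants, over the entire range $1\le d\le 2n$, and the same classifier attains it. Not knowing the covariance costs nothing when $d=o(n)$. It multiplies the critical signal strength by $\{1-d/(2n+1)\}^{-1/2}$ until $2n-d$ becomes logarithmic in the number of blocks, where new boundaries appear. For $d>2n$, no classifier beats a random guess in the minimax sense, however strong the signal.

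**MSC2020 subject classifications:** Primary 62H30; secondary 62C20.

**Keywords and phrases:** High-dimensional data, classification boundary, unknown covariance, Hotelling's statistic, asymptotically optimal classifier.

**Contents**

1. Introduction
2. Model and problem
3. Classification when $\Sigma$ is unknown
4. Classification when $\Sigma$ is known
5. Concluding remarks
6. Proof of Lemmas

## 1. Introduction

When many features are recorded on few subjects, a classifier must locate the informative features and cope with unknown correlations at the same time. Features often come in groups, such as the genes of one pathway, that are strongly dependent and act jointly on the class label. We ask how strong the informative groups must be for accurate classification, and how the answer depends on their size.

For independent features, the sharp boundary is due to Ingster et al. [12] and, in a related setting, to Donoho and Jin [8] and Jin [13]. Fan et al. [9] extended it to precision matrices with polylogarithmically many nonzero entries per row. For an unknown precision matrix, their Theorem 1.3 requires an accurate estimator of that matrix and further restrictions on the parameters. Recently, Moryoussef and Kipnis [14] found the boundary for logarithmically many classes, independent features and a subpolynomial sample size. The chi-square rate function that governs their result also appears in case (A) below.

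The closest work is that of Pavlenko et al. [15], who introduced a model with $b$ independent blocks of a fixed size and samples of size $b^\theta$. A fraction $b^{-\beta}$ of the blocks carry a signal of strength at least $2r\log b$. Their Theorems 1 and 2 give successful classification for $r>\beta$ when the covariance is known and for $r>\beta+\theta/2$ when it is unknown. The classification boundary $r=\rho^*(\beta)$ lies strictly below both lines, and the gap is examined in [15] by heuristics and simulation.

In this paper we close that gap and solve the problem for every block size. The upper bounds are attained by one rule, which needs no consistent covariance estimator. Each block votes by comparing two Hotelling statistics, one for each possible label of the new observation, and the votes of the top-ranked blocks are added. The matching lower bounds apply to all classifiers.

Several ingredients have precedents. Ingster et al. [12] compare statistics computed with and without the new observation, and also maximize self-normalized sums over thresholds. Our signed maximum has the form of the knockoff statistic of Barber and Candès [4]. Normalized partial sums of ordered signs are used for detection by Arias-Castro and Wang [2]. The lower bound combines the Hellinger approach to sparse mixtures (see Cai and Wu [6]) with the reduction by triangular matrices used by Giri et al. [11]. Its prior is built from a one-parameter extension of the weights of Giri and Kiefer [10].

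Section 2 describes the model and the boundaries. Section 3 contains the main results, Theorems 2 and 3. Known covariance is treated in Section 4, and Section 5 concludes. The lemmas are proved in Section 6.

Throughout, $\chi^2_\nu(\lambda)$ is a chi-square variable with $\nu$ degrees of freedom and noncentrality $\lambda$, and $\chi_\nu^2=\chi_\nu^2(0)$. We write $(x)_i=x(x+1)\cdots(x+i-1)$ and $x_+=\max(x,0)$, and $\|X\|_k$ is the $L^k$ norm of a random variable. The letters $c,C$ denote positive absolute constants that may change from line to line. Limits are taken as $b\to\infty$.

## 2. Model and problem

We observe independent samples of sizes $n_1$ and $n$ from $\Pi_1=N_p(0,\Sigma)$ and $\Pi_2=N_p(\mu,\Sigma)$, respectively, and an independent vector $X_0$ from one of these populations. Here $p=bd$ and $\Sigma=\mathrm{Diag}(\Sigma_{[1]},\dots,\Sigma_{[b]})$, where the $d\times d$ blocks are positive definite and otherwise arbitrary. Put

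$$M=n_1+n+1,\qquad m=M-d .$$

The model of [15] has $n_1=n$, so that $M=2n+1$. We allow any $n_1\ge n$, which will be useful in Section 4.

A classifier $\psi$ is a function of the data with values in $[0,1]$, the probability of allocating $X_0$ to $\Pi_1$. Its risk $\mathcal R(\psi)$ is either the average or the maximum of the errors $\mathbf E_{\Pi_1}(1-\psi)$ and $\mathbf E_{\Pi_2}\psi$, where the subscript gives the law of $X_0$. All results hold for both risks.

### 2.1. Asymptotic regime and sparsity assumption

As in [15], let

$$n\sim b^\theta,\qquad s=[b^{1-\beta}],\qquad 0<\theta<1,\qquad (1-\theta)/2<\beta<1-\theta. \tag{2.1}$$

The block size $d$ may depend on $b$. In asymptotic statements we assume $\log d=O(\log b)$, which is automatic for $d\le 2n$.

Let $\Delta_k^2=\mu_{[k]}^\top\Sigma_{[k]}^{-1}\mu_{[k]}$. Denote by $\mathbf M_b(a)$ the set of pairs $(\mu,\Sigma)$ for which $s$ blocks, called *useful*, satisfy $n\Delta_k^2\ge a$, while all other blocks have $\Delta_k=0$. Put

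$$\mathcal R(\psi;a)=\sup_{(\mu,\Sigma)\in\mathbf M_b(a)}\mathcal R(\psi).$$

The appropriate scale of $a$ depends on $d$. For fixed $r>0$, we distinguish four cases.

| Case | Block size | Signal strength |
|---|---|---|
| (A) | $d/(2\log b)\to\kappa\in[0,\infty)$ | $a=2r\log b$ |
| (B) | $\min(d,m)/\log b\to\infty$ | $a=2\sqrt{r(dM/m)\log b}$ |
| (C) | $m/(2\log b)\to\kappa\in(0,\infty)$ | $a=rd$ |
| (D) | $1\le m=o(\log b)$, $\ m\to m_0\in\mathbb N\cup\{\infty\}$ | $a=d\,b^{2r/m}$ |

Every sequence of block sizes with $1\le d<M$ has a subsequence of one of these types. The setting of [15] is case (A) with constant $d$.

### 2.2. Classification regions

For $1\le q\le2$, define

$$\Psi_r(q)=\begin{cases} rq(q-1) & \text{in (A) with }\kappa=0\text{, and in (B)},\\ q\{r/\tau-r-\kappa+\kappa\log(\kappa\tau/r)\}-\kappa\log(1-q\tau)&\text{in (A) with }\kappa>0,\\ \kappa\{q\log(1+r)-\log(1+qr)\}&\text{in (C)}.\end{cases}$$

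In the second line, $\tau$ is the unique root in $(0,1/q)$ of

$$r=\kappa\tau+\frac{\kappa\tau^2}{1-q\tau}. \tag{2.2}$$

At this root the derivative of the second line in $\tau$ vanishes, so its derivative in $r$ is $q(q-1)\tau/\{1-(q-1)\tau\}$. In all cases $\Psi_r(1)=0$, and for $q>1$ the function $r\mapsto\Psi_r(q)$ increases strictly from $0$ to $\infty$. Set

$$\Gamma(r)=1-\theta+\min_{1\le q\le2}\{\Psi_r(q)-q\beta\}.$$

By (2.1), $\Gamma$ is negative for small $r$, positive for large $r$, and strictly increasing as long as it is nonpositive. In cases (A)–(C), let $r^*$ be its unique zero. In case (D), let

$$r^*=\max\Big\{\frac{2\beta+\theta-1}{1+2/m_0},\ 2\beta-1\Big\}. \tag{2.3}$$

We shall prove that $r=r^*$ is the classification boundary.

When $\Psi_r(q)=rq(q-1)$, the number $r^*$ is the maximum of $(q\beta-1+\theta)/\{q(q-1)\}$ over $1<q\le2$. This is the boundary of [12],

$$\rho^*(\beta)=\begin{cases}\beta-(1-\theta)/2,&\beta\le 3(1-\theta)/4,\\ \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2,&\beta>3(1-\theta)/4.\end{cases}$$

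For example, at the values $\theta=1/2$ and $\beta=3/8$ simulated in [15], Theorem 2 of that paper needs $r>5/8$, whereas $r^*=1/8$.

## 3. Classification when $\Sigma$ is unknown

### 3.1. Some useful statistics

Let $Y_k$ be the $M\times d$ matrix whose rows are the $k$th blocks of all observations, including $X_0$. Let $v_1\in\{0,1\}^M$ mark the training rows from $\Pi_2$, and let $v_2$ mark these rows together with $X_0$. The unit vectors $u_l=v_l/\|v_l\|$ form an angle $\phi$ with $\sin\phi=(n+1)^{-1/2}$.

Suppose that $d<M$. For a unit vector $u$, the squared length of its projection on the column space of $Y_k$ is

$$B_k(u)=u^\top Y_k(Y_k^\top Y_k)^{-1}Y_k^\top u.$$

If $X_0\sim\Pi_l$, then $B_k(u_l)$ is an increasing function of a Hotelling statistic. By Anderson [1, Chapter 5], it has the law of

$$B=\frac U{U+V},\qquad U\sim\chi_d^2(\lambda)\ \text{ and }\ V\sim\chi^2_m\ \text{ independent}, \tag{3.1}$$

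with $\lambda=\lambda_k=(n+l-1)\Delta_k^2$. The tail $\bar F_\lambda(t)=\mathbf P_\lambda(B>t)$ increases with $\lambda$. The likelihood ratio of $B$ against $\lambda=0$ is

$$f_\lambda(x)=e^{-\lambda/2}\sum_{i\ge0}\frac{(M/2)_i}{(d/2)_i}\frac{(\lambda x/2)^i}{i!}.$$

The coefficients $(M/2)_i/(d/2)_i$ increase, so $f_\lambda'\ge(\lambda/2)f_\lambda$. Define

$$\omega_\lambda(t)=1-\frac{f_\lambda(t)\bar F_0(t)}{\bar F_\lambda(t)}=\mathbf E_\lambda\Big(1-\frac{f_\lambda(t)}{f_\lambda(B)}\ \Big|\ B>t\Big).$$

A power series with positive coefficients is log-convex in the logarithm of its argument. Hence $f_\lambda(x)/f_\lambda(t)$ increases with $\lambda$ for $x>t$. Since $1/(1-\omega_\lambda(t))=\mathbf E_0(f_\lambda(B)/f_\lambda(t)\mid B>t)$, the quantity $\omega_\lambda(t)$ also increases with $\lambda$.

### 3.2. Classification rule in the region $r>r^*$

Give the $k$th block a score and a vote,

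$$T_k=\max\{B_k(u_1),B_k(u_2)\},\qquad \sigma_k=\operatorname{sign}\{B_k(u_2)-B_k(u_1)\}.$$

Almost surely the scores are distinct and the votes are nonzero. Let $S_j$ be the sum of the votes of the $j$ blocks with the largest scores. Our classifier is

$$\hat\psi=\mathbb I(S_{\hat\jmath}\le0),\qquad \hat\jmath=\operatorname*{arg\,max}_{1\le j\le b}\frac{|S_j|}{\sqrt j}, \tag{3.2}$$

where the smallest maximizer is taken. It uses none of $\beta$, $r$, $\theta$, and it is the same in all four cases.

We begin with a finite-sample bound. Put

$$J(t)=\frac{s^2\bar F_a(t)^2}{s\bar F_a(t)+b\bar F_0(t)},\qquad K(t)=\min\{n,\ 1+nM(1-t)\}.$$

**Theorem 1.** *Let $1\le d<M$ and $a>0$. For every $t\in(0,1)$ with $\bar F_0(t)\le1/2$,*

$$\mathcal R(\hat\psi;a)\le(b+2)\exp\{-c\,\omega_a(t)^2J(t)/K(t)\}. \tag{3.3}$$

*Moreover, if $J^*=\sup_tJ(t)\ge2s^2/b$, then*

$$\mathcal R(\hat\psi;a)\le(b+2)\exp(-cJ^*/n). \tag{3.4}$$

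*Proof.* Let $X_0\sim\Pi_2$. For $\Pi_1$, exchange $u_1$ with $u_2$ and reverse the votes. The following lemma is proved in Section 6.

**Lemma 1.** *For every $k$, $\mathbf E(\sigma_k\mid T_k)\ge0$. If block $k$ is useful and $\bar F_0(t)\le1/2$, then*

$$\mathbf E\,\sigma_k\mathbb I(T_k>t)\ge c\,\omega_a(t)K(t)^{-1/2}\bar F_{\lambda_k}(t).$$

The first assertion gives $\mathbf P(T_k>t)\le2\mathbf P(T_k>t,\sigma_k=1)\le2\bar F_{\lambda_k}(t)$. Let $N=\#\{k:T_k>t\}$, and let $A\ge s\bar F_a(t)$ be the sum of $\bar F_{\lambda_k}(t)$ over the useful blocks. With $S_N=\sum_k\sigma_k\mathbb I(T_k>t)$, we have

$$x:=c\,\omega_a(t)K(t)^{-1/2}A\le\mathbf ES_N\le\mathbf EN\le y:=2\{A+b\bar F_0(t)\}.$$

Put $\Theta=x^2/y\le y$. By independence of the blocks, $\mathbf Ee^{-hS_N}\le e^{-hx+h^2y}$ for $0\le h\le1$. Taking $h=x/(4y)$, and applying Chernoff's inequality to $N$, we get

$$\mathbf P(S_N\le x/2)\le e^{-\Theta/16},\qquad\mathbf P(N\ge2y)\le e^{-y/3}\le e^{-\Theta/16}.$$

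Outside these events $S_N/\sqrt N>\sqrt{\Theta/8}$, so an error forces $S_j\le-\sqrt{j\Theta/8}$ for some $j$. Given all scores, the votes are independent and have nonnegative means. By Hoeffding's inequality, the last event has probability at most $be^{-\Theta/16}$. Since $A^2/(A+b\bar F_0(t))\ge J(t)$, this proves (3.3).

Suppose that $J^*\ge2s^2/b$. As $J(0)<s^2/b$ and $J(1-)=0$, the supremum is attained at an interior point $t$. There $\bar F_0(t)\le s^2/(bJ^*)\le1/2$. Because $\bar F_a'=f_a\bar F_0'$, the equation $J'(t)=0$ reads

$$f_a(t)\{s\bar F_a(t)+2b\bar F_0(t)\}=b\bar F_a(t).$$

Thus $\omega_a(t)\ge1/2$, and (3.4) follows from (3.3). □

**Theorem 2.** *Assume (2.1) and any of the cases (A)–(D). If $r>r^*$, then for some $\varepsilon>0$ and all large $b$,*

$$\mathcal R(\hat\psi;a)\le\exp(-b^\varepsilon).$$

*In particular, for fixed $d$ and $a=2r\log b$, the risk tends to zero for every $r>\rho^*(\beta)$.*

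*Proof.* We need the following tail estimates, in which a prime denotes differentiation in $q$.

**Lemma 2.** *(i) In cases (A)–(C), for each $q\in[1,2]$ there is $t=t_b$ such that*

$$\bar F_0(t)\le b^{\Psi_r(q)-q\Psi_r'(q)+o(1)},\qquad\bar F_a(t)\ge b^{\Psi_r(q)-(q-1)\Psi_r'(q)+o(1)}.$$

*(ii) In case (D), the point $t=1-m/a$ satisfies $\bar F_0(t)\le b^{-r+o(1)}$, $\bar F_a(t)\ge c$ and $\omega_a(t)\ge c$.*

Observe that $2J(t)\ge\min\{s\bar F_a(t),\ s^2\bar F_a(t)^2/(b\bar F_0(t))\}$.

In cases (A)–(C), let $q$ attain the minimum in $\Gamma(r)$. Whether $q$ is interior or an endpoint, the first-order condition gives $\min\{0,\Psi_r'(q)-\beta\}=(q-1)(\Psi_r'(q)-\beta)$. Therefore

$$\liminf\frac{\log J^*}{\log b}\ge1-\beta+\Psi_r(q)-(q-1)\Psi_r'(q)+\min\{0,\Psi_r'(q)-\beta\}=\theta+\Gamma(r).$$

Since $\Gamma(r)>0$ and $1-2\beta<\theta$, the claim follows from (3.4).

In case (D), take $t=1-m/a$. Then

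$$\liminf\frac{\log\{J(t)/K(t)\}}{\log b}\ge\min\{1-\beta,\ 1-2\beta+r\}-(\theta-2r/m_0)_+.$$

The right side is positive by (2.1) and (2.3), so (3.3) gives the claim. □

**Remark 1.** Blocks of unequal, uniformly bounded sizes are also covered for $r>\rho^*(\beta)$. Form the partial sums separately for each size, and maximize in (3.2) over all of them. Some size accounts for a fixed fraction of the useful blocks, and there are still only $b$ partial sums. The proofs above therefore apply.

### 3.3. Impossibility of classification in the region $r<r^*$

**Theorem 3.** *(i) Assume (2.1) and any of the cases (A)–(D). If $r<r^*$, then*

$$\lim_{b\to\infty}\inf_\psi\mathcal R(\psi;a)=1/2.$$

*(ii) If $d\ge M$, then $\inf_\psi\mathcal R(\psi;a)=1/2$ for every $b$ and every $a>0$.*

*Proof.* The rule $\psi\equiv1/2$ has risk $1/2$, so it suffices to bound the average of the two errors from below.

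We first eliminate the covariance. The group of upper triangular matrices with positive diagonal is solvable, hence amenable, which gives the following.

**Fact 1** (Reiter's condition; see Bondar and Milnes [5]). *This group carries probability measures $\zeta_1,\zeta_2,\dots$ such that, for each group element $g$, the total variation distance between $\zeta_j$ and its left translate by $g$ tends to zero as $j\to\infty$.*

Let $d\le M$, and let $\xi_1,\dots,\xi_b\in\mathbb R^d$ have any joint prior. Independently draw matrices $\mathbf C_k$ from $\zeta_j$, and put $\Sigma_{[k]}=\mathbf C_k^\top\mathbf C_k$ and $\mu_{[k]}=\mathbf C_k^\top\xi_k$. Then $\Delta_k=\|\xi_k\|$. Under $\Pi_l$,

$$Y_k=(v_l\xi_k^\top+\Xi_k)\mathbf C_k=Q_k\mathbf T_k\mathbf C_k,$$

where $\Xi_k$ has independent standard normal entries and $Q_k\mathbf T_k$ is the Gram–Schmidt decomposition of the matrix in parentheses.

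Fix $b$ and let $j\to\infty$. By Fact 1 and dominated convergence, the matrices $\mathbf T_k\mathbf C_k$ may be replaced by independent draws from $\zeta_j$, with total variation error tending to zero. Consequently, for any finite collection of priors on $(\xi_k)$, we may assume that only the frames $Q_1,\dots,Q_b$ are observed, at an arbitrarily small cost.

For (ii), make the last $d-M$ coordinates of each block independent standard noise, which reduces the problem to $d=M$. In $s$ blocks take $\xi_k=\pm\sqrt{a/n}\,e_M$ with independent random signs, where $e_M$ is the last basis vector. Put $\xi_k=0$ elsewhere. The first $M-1$ columns of $Q_k$ come from pure noise. They determine the last column up to its sign, which is symmetric. The frames thus have the same law under both labels, and (ii) follows.

For (i), by passing to subsequences we may assume that $d$ is constant or tends to infinity. Given a compactly supported prior for $\delta\in\mathbb R^d$, let $L=L(Q,u)$ be the density of the Gram–Schmidt frame of $u\delta^\top+\Xi$ relative to the uniform law on frames. Let $\mathbf E_0$ denote expectation under the uniform law. Put $D=\|\nabla\log L\|^2$, where the gradient is taken in $u$ on the unit sphere.

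Let $G=[b/s]$. Let $P_l$ be the law of $G$ frames generated as follows: one position is chosen at random, the frame there has density $L(\cdot,u_l)$, and the other frames are independent and uniform. Write $H^2=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$. The next two lemmas are proved in Section 6.

**Lemma 3.** *For $G\ge2$ and $1<q\le2$,*

$$H^2\le CG^{1-q}\min\Big\{\mathbf E_0L^q,\ \frac{\mathbf E_0L^qD}{nM}\Big\}+2\exp\Big\{-\frac G8(2\mathbf E_0L^q)^{-1/(q-1)}\Big\}.$$

**Lemma 4.** *Fix $1<q<q_0\le2$ and $\varepsilon>0$. There are compactly supported priors on $\{\|\delta\|^2\ge a\}$ with the following property. For each fixed integer $i\ge0$, the law of $\delta^{(i)}=(1+1/n)^{i/2}\delta$ satisfies, for large $b$,*

$$\mathbf E_0L^q(1+D/M)\le b^{\Psi_r(q_0)+\varepsilon}\qquad\text{in cases (A)–(C)},$$

$$\mathbf E_0L^2\le b^{r+o(1)},\qquad\mathbf E_0L^2D/M\le b^{r+2r/m_0+o(1)}\qquad\text{in case (D)}.$$

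In cases (A)–(C), $\Gamma(r)<0$. We can therefore choose $q,q_0,\varepsilon$ so that

$$\Psi_r(q_0)+\varepsilon<q\beta-(1-\theta)<(q-1)\beta.$$

The first inequality makes the first term in Lemma 3 equal to $o(1/s)$, and the second does the same for the exponential term.

In case (D), apply Lemma 3 with $q=2$. Since $r<r^*<\beta$, the exponential term is again $o(1/s)$, and

$$sH^2\le b^{1-2\beta+r-(\theta-2r/m_0)_++o(1)}+o(1).$$

The exponent is negative by (2.3). Thus $sH^2\to0$ in all cases, for each fixed $i$.

Form $s$ disjoint groups of $G$ blocks. Under the $i$th prior, independently in each group, one randomly chosen block receives $\xi_k=\delta^{(i)}/\sqrt n$. All other $\xi_k$ vanish. This prior is supported in $\mathbf M_b(a)$. Let $\alpha_l(i)$ be the error of a classifier $\psi$ under $\Pi_l$, averaged over it.

Since $\|v_1\|^2=n$ and $\|v_2\|^2=n+1$, label $1$ under prior $i$ and label $2$ under prior $i-1$ produce the laws $P_1$ and $P_2$ associated with the same $\delta^{(i)}$. The total variation distance between their $s$-fold products is at most $\sqrt{sH^2}$. Hence

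$$\alpha_1(i)+\alpha_2(i-1)\ge1-o(1),$$

uniformly in $\psi$. Summing over $i=1,\dots,I$ gives $2(I+1)\mathcal R(\psi;a)\ge I-o(1)$. Let $b\to\infty$ and then $I\to\infty$. □

**Remark 2.** Let $n_1=n$ and $d=2n$. Every pooled sample covariance block is then singular, so the plug-in rule of [15] is undefined. Nevertheless, $\hat\psi$ succeeds at $a=db^{2r}$ whenever $r>\max\{(2\beta+\theta-1)/3,\ 2\beta-1\}$. One more feature per block makes classification impossible at every signal strength.

## 4. Classification when $\Sigma$ is known

We now let $n_1=n$ and allow classifiers to depend on $\Sigma$. The block size may exceed the sample size.

**Theorem 4.** *Assume (2.1). Consider either case (A), with $r^*$ as before, or the case $d/\log b\to\infty$, with $a=2\sqrt{rd\log b}$ and $r^*=\rho^*(\beta)$. When $\Sigma$ is known, $\inf_\psi\mathcal R(\psi;a)$ tends to $0$ if $r>r^*$ and to $1/2$ if $r<r^*$.*

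*Proof.* Let $r>r^*$. Simulate enough additional observations from $N_p(0,\Sigma)$ that $M/d\to\infty$. Then $M/m\to1$, and Theorem 2 applies with any $r'\in(r^*,r)$.

Let $r<r'<r^*$, and let $\psi$ be a classifier for known covariance. Consider the problem of Section 3, in case (A) or (B), with parameter $r'$, corresponding strength $a'$, and $n_1=n+N$. Estimate the covariance blocks from the $N$ additional observations. Multiply the remaining observations by $\widehat\Sigma^{-1/2}$, and apply $\psi$ as if their covariance were the identity.

The eigenvalues of $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$ have a law that does not depend on $\Sigma$, and for fixed $b$ they tend to one as $N\to\infty$. Choose $N=N_b$ sufficiently large. Then, uniformly over $\mathbf M_b(a')$ and with probability $1-o(1)$, the pair $(\widehat\Sigma^{-1/2}\mu,I)$ lies in $\mathbf M_b(a)$, and the conditional law of the transformed data is within $o(1)$ in total variation of the law with these parameters.

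The resulting classifier has risk at most $\mathcal R(\psi;a)+o(1)$ on $\mathbf M_b(a')$. Theorem 3 completes the proof. □

## 5. Concluding remarks

The rule (3.2) is asymptotically optimal for every block size at which classification with unknown covariance is possible. For fixed $d$, it covers the regions left open in [15] and shows that the additional term $\theta/2$ in Theorem 2 of that paper is not intrinsic to the problem.

Theorems 2–4 also give the cost of not knowing $\Sigma$. There is no first-order cost when $d=o(n)$. In case (B), the critical strength is multiplied by $\{1-d/(2n+1)\}^{-1/2}$. A factor of this form is familiar from the power of Hotelling's test (Bai and Saranadasa [3]); here no classifier can avoid it. The critical strength is of order $n$ in case (C) and polynomially larger than $n$ when $2n-d$ is bounded, although $\sqrt{n\log b}$ would be the right order with known covariance.

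Our results assume normality and a known partition into blocks. They do not describe the risk at $r=r^*$, and they make no claim about the Kolmogorov–Smirnov classifiers proposed in [15].

## 6. Proof of Lemmas

**Proof of Lemma 1.** We omit the index $k$. Under $\mathbf P_0$, the column space $\mathcal E$ of $Y$ is a uniformly distributed $d$-dimensional subspace. Under the actual law, the distribution of $\mathcal E$ is invariant under orthogonal maps fixing $u_2$. These maps act transitively on each level set of $B(u_2)$. Hence $\mathcal E$ has density $f_\lambda(B(u_2))$ relative to $\mathbf P_0$.

The pair $(B(u_1),B(u_2))$ is exchangeable under $\mathbf P_0$, and $f_\lambda$ is nondecreasing. For every bounded measurable $h\ge0$, it follows that

$$\mathbf E\,\sigma h(T)=\tfrac12\mathbf E_0\,|f_\lambda(B(u_2))-f_\lambda(B(u_1))|\,h(T)\ge0. \tag{6.1}$$

This proves the first assertion.

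Put $g(u)=\{f_\lambda(B(u))-f_\lambda(t)\}_+$ and $\varrho(u,u')=\mathbf E_0|g(u)-g(u')|$. Then $\mathbf E_0g(u)=\omega_\lambda(t)\bar F_\lambda(t)$, and (6.1) gives

$$\mathbf E\,\sigma\mathbb I(T>t)\ge\varrho(u_1,u_2)/2.$$

The pseudometric $\varrho$ depends only on the angle between its arguments. Two unit vectors at angle $\alpha$ can be joined by at most $2+\alpha/\phi$ steps of angle exactly $\phi$. Indeed, follow the geodesic until the remaining angle is at most $2\phi$, and finish along two sides of an isosceles triangle, which is possible because $M\ge3$. Also, since $g(u)$ and $g(u')$ have equal means,

$$\varrho(u,u')=2\mathbf E_0\{g(u)-g(u')\}_+\ge2\mathbf E_0\,g(u)\mathbb I(B(u')\le t).$$

Suppose that a random vector $u'$, independent of $\mathcal E$ and within angle $\alpha$ of $u$, satisfies

$$\mathbf P(B(u')\le t\mid\mathcal E)\ge1/2\quad\text{whenever }B(u)>t. \tag{6.2}$$

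Averaging over $u'$ and using the triangle inequality, we obtain

$$\mathbf E\,\sigma\mathbb I(T>t)\ge\frac{\omega_\lambda(t)\bar F_\lambda(t)}{2(2+\alpha/\phi)}. \tag{6.3}$$

As $\bar F_0(t)\le1/2$, a uniformly distributed $u'$ satisfies (6.2) with $\alpha=\pi$.

A smaller angle suffices when $M(1-t)$ is small. Let $e$ be uniform on the unit sphere of $u^\perp$, and put $u'=u\cos\alpha+e\sin\alpha$. Suppose that $B(u)>t\ge1/2$, and take a unit vector $z\perp\mathcal E$. Then $|z^\top u|<\sqrt{1-t}$, so the projection of $z$ on $u^\perp$ has squared length at least $1/2$. For an absolute constant $c_1\in(0,1)$, we therefore have $|z^\top e|\ge c_1/\sqrt M$ with probability at least $1/2$.

If $M(1-t)\le c_1^2/4$, choose $\alpha\le\pi/2$ with $\sin\alpha=2\sqrt{M(1-t)}/c_1$. On the preceding event, $1-B(u')\ge(z^\top u')^2\ge1-t$, so (6.2) holds.

Thus we can always arrange that $2+\alpha/\phi\le C\sqrt{K(t)}$. Since $\omega_\lambda(t)\ge\omega_a(t)$ for $\lambda\ge a$, the lemma follows from (6.3). □

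The remaining proofs use three elementary bounds for the central beta variable $B$ in (3.1). Put $R=1-B$. For $z\ge0$,

$$\begin{aligned}\log\mathbf E_0e^{zB}&\le-\tfrac d2\log(1-2z/M),\\ \log\mathbf E_0e^{z(B-d/M)}&\le\frac{z^2dm}{M^2(M-2z)},\\ \log\mathbf E_0e^{-zR}&\le-\tfrac m2\log(1+2z/M),\end{aligned} \tag{6.4}$$

where the first two require $2z<M$. To verify them, let $g(z)$ be the mean of $B$ under the law tilted by $e^{zB}$. Integration by parts shows that $Mg-d$ is $2z$ times the tilted mean of $B(1-B)$. Hence $0\le Mg-d\le2zg(1-g)$. Bound $g(1-g)$ by $g$, by $dm/M^2+(g-d/M)$, and by $1-g$, respectively, and integrate in $z$.

**Proof of Lemma 2.** We use the following consequence of the Gärtner–Ellis theorem.

**Fact 2** (Dembo and Zeitouni [7, Theorem 2.3.6]). *Suppose that $(\log b)^{-1}\log\mathbf Ee^{vZ_b}\to\Lambda(v)\in(-\infty,\infty]$ for every $v$. Suppose that $\Lambda$ is finite exactly on an open interval containing zero, is smooth and strictly convex there, and tends to infinity at its finite endpoints. If $\Lambda'(v_*)=0$ for some $v_*\ge0$, then $\mathbf P(Z_b>0)=b^{\Lambda(v_*)+o(1)}$.*

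Put $\zeta=t/(1-t)$ and $Z=h(U-\zeta V)/2$ with $h>0$. Then $\{B>t\}=\{Z>0\}$, and

$$\log\mathbf E_\lambda e^{vZ}=-\frac d2\log(1-vh)+\frac{\lambda vh}{2(1-vh)}-\frac m2\log(1+vh\zeta).$$

For $i=0,1$, let $\Lambda_i$ be the limit of this expression divided by $\log b$ when $\lambda=ia$. We shall find stationary points $v_i\ge0$ of $\Lambda_i$ with

$$\Lambda_i(v_i)=\Psi_r(q)-(q-i)\Psi_r'(q). \tag{6.5}$$

Markov's inequality for $i=0$ and Fact 2 for $i=1$ then give (i).

*Case (A).* Take $h=1$ and $\zeta=2y(\log b)/m$. Then

$$\Lambda_i(v)=-\kappa\log(1-v)+\frac{irv}{1-v}-vy,\qquad v<1.$$

For $\kappa>0$, let $y=\kappa/(1-q\tau)$ and $v_i=(q-i)\tau$. Equation (2.2) becomes $r=y\tau(1-v_1)$, so $\Lambda_i'(v_i)=0$. Moreover,

$$\Lambda_0(v_0)=-\kappa\log(1-q\tau)-q\tau y,$$

$$\Lambda_1(v_1)-\Lambda_0(v_0)=r/\tau-r-\kappa+\kappa\log(\kappa\tau/r)+\tau y=\Psi_r'(q).$$

These identities give (6.5). For $\kappa=0$, take $y=q^2r$ and $v_1=1-1/q$, and let $v_0\uparrow1$ in Markov's inequality.

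*Case (B).* Here $a/d\to0$. Take $h=am/(dM)$ and $\zeta=(d+qa)/m$, so that $h\to0$ and $h\zeta\to0$. A second-order expansion gives $\Lambda_i(v)=r\{v^2-2v(q-i)\}$. Thus (6.5) holds with $v_i=q-i$.

*Case (C).* Take $\zeta=d(1+qr)/m$ and $h=1/\zeta$. Then $\Lambda_i(v)=\kappa\{vy_i-\log(1+v)\}$ for $v>-1$, where $y_i=(1+ir)/(1+qr)$. Thus (6.5) holds with $v_i=1/y_i-1$.

For (ii), the last bound in (6.4) gives

$$\bar F_0(t)\le e^{m/2}(1+a/M)^{-m/2}\le b^{-r+o(1)}.$$

When $\lambda=a$, the event $\{U\ge a,\ V\le m-1/2\}$ has probability bounded away from zero, uniformly in $m\ge1$. On this event $B\ge t+1/(2a)$, and hence $f_a(t)/f_a(B)\le e^{-1/4}$. This bounds both $\bar F_a(t)$ and $\omega_a(t)$ from below. □

**Proof of Lemma 3.** For independent uniform frames $Q_1,\dots,Q_G$, write $L_{gl}=L(Q_g,u_l)$, $A_g=L_{g1}+L_{g2}$ and $W_g=L_{g2}-L_{g1}$. The density of $P_l$ is $G^{-1}\sum_gL_{gl}$. Each pair $(L_{g1},L_{g2})$ is exchangeable, so given all $A_g$ the variables $W_g$ are independent and centered. Therefore

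$$H^2\le\mathbf E_0\frac{(\sum_gW_g)^2}{G\sum_gA_g}=\mathbf E_0\frac{W_1^2}{\sum_gA_g}\le\mathbf E_0\frac{W_1^2}{A_1+G/8}+2\mathbf P_0\Big(\sum_{g\ge2}L_{g1}<G/8\Big). \tag{6.6}$$

The last step uses $W_1^2\le A_1^2$ and $\mathbf E_0A_1=2$.

Let $z=(2\mathbf E_0L^q)^{-1/(q-1)}$. Since $e^{-x}\le1-x+x^q$ for $x\ge0$, we have $\mathbf E_0e^{-zL}\le e^{-z/2}$. The probability in (6.6) is thus at most $e^{zG/8-z(G-1)/2}\le e^{-zG/8}$.

For the remaining term we use $x^2/(x+G/16)\le16G^{1-q}x^q$. Together with $W_1^2\le L_{11}^2+L_{12}^2$, this bounds the term by $CG^{1-q}\mathbf E_0L^q$. Alternatively, the term is at most

$$2\mathbf E_0\Big(\sqrt{L_{12}+G/16}-\sqrt{L_{11}+G/16}\Big)^2.$$

Integrate the derivative along the geodesic from $u_1$ to $u_2$ and apply the Cauchy–Schwarz inequality. By rotation invariance, given $L$ and $D$, the squared derivative of $\log L$ in a fixed unit tangent direction has mean $D/(M-1)$. We obtain the bound

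$$\frac{\phi^2}{2(M-1)}\mathbf E_0\frac{L^2D}{L+G/16}\le\frac{CG^{1-q}}{nM}\mathbf E_0L^qD.\qquad\square$$

**Proof of Lemma 4.** Complete the columns of $Q$ to an orthonormal basis, and let $w_1,\dots,w_M$ be the coordinates of $u$ in this basis. Put

$$R_j=\sum_{k>j}w_k^2,\qquad R=R_d,\qquad B=1-R,\qquad m_j=M-j.$$

In the Bartlett decomposition $\Xi=Q\mathbf T$ (see [1, Chapter 7]), $Q$ is uniform and independent of $\mathbf T$. The entries of $\mathbf T$ are independent, with $\mathbf T_{jj}\sim\chi_{m_j+1}$ and standard normal entries above the diagonal.

The likelihood ratio of $u\delta^\top+\Xi$ against $\Xi$ is $\exp(u^\top Q\mathbf T\delta-\|\delta\|^2/2)$. Averaging over $\mathbf T$ and over independent signs of the coordinates of $\delta$ gives, as in [11],

$$L_\delta=\prod_{j=1}^de^{-\delta_j^2R_{j-1}/2}\,\mathbf E\cosh(\delta_jw_j\chi_{m_j+1}). \tag{6.7}$$

For a prior that is invariant under sign changes, $L$ is the prior mean of $L_\delta$. Steps 1–4 treat cases (A)–(C), and Step 5 treats case (D).

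*Step 1. The prior.* In case (A), let $\nu=\tau dM/a$. Here $\tau$ solves (2.2) for $q_0$ if $\kappa>0$, and is a fixed number slightly below $1/q_0$ if $\kappa=0$. In cases (B) and (C), let $\nu=md/(d+a)$. In all three cases $\nu\to\infty$, and $\ell:=m-\nu\ge0$ for large $b$; in case (A) this follows from $\kappa\tau<r$.

For $\lambda>0$, put

$$\nu_j=\nu+d-j,\qquad\gamma=\frac d{\lambda\nu(\nu+d)},\qquad h_j=\gamma\nu_j(\nu_j+1).$$

Let $\delta_j\sim N(0,1/h_j)$ be independent. For $\nu=m$, these variances are proportional to the weights in [10]. By telescoping,

$$\mathbf E\|\delta\|^2=\lambda,\qquad\operatorname{Var}\|\delta\|^2\le2\lambda/h_d\le2\lambda^2(1/\nu+1/d).$$

Our prior is this normal law conditioned on

$$\mathcal W=\big\{|\|\delta\|^2-\lambda|\le\eta\lambda,\ \ \max_jh_j\delta_j^2\le\log^2b\big\}.$$

If $d\to\infty$, take $\eta=3(1/\nu+1/d)^{1/2}$. Chebyshev's inequality and a union bound give $\mathbf P(\mathcal W)\ge7/9-o(1)$. If $d$ is constant, take $\eta=1/\log b$, so that $\mathbf P(\mathcal W)\ge(c\eta)^d$. In either case $\eta\to0$ and $\mathbf P(\mathcal W)=b^{-o(1)}$.

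With $\lambda=a/(1-\eta)$, the prior is supported in $\{\|\delta\|^2\ge a\}$. Passing to $\delta^{(i)}$ only multiplies $\lambda$ by $(1+1/n)^i$. It therefore suffices to treat an arbitrary sequence $\lambda\sim a$.

*Step 2. A pointwise bound for $L$.* Fix $Q$ and $u$, and put

$$\alpha=\gamma\nu\ell-R,\qquad x_j=\frac{h_j+\alpha+R_{j-1}}{m_j},\qquad y_j=\frac{h_j+\alpha+R_j}{m_j+1}.$$

The numbers $x_j,y_j$ are positive. Multiply the $j$th factor of (6.7) by $e^{-\alpha\delta_j^2/2}$. Integrating first over $\delta_j\sim N(0,1/h_j)$ and then over the chi variable gives

$$h_j^{1/2}(h_j+\alpha+R_{j-1})^{m_j/2}(h_j+\alpha+R_j)^{-(m_j+1)/2}.$$

Under the unconditioned normal law, we thus have

$$\mathbf E_\delta\,e^{-\alpha\|\delta\|^2/2}L_\delta=\frac{m^{m/2}}{M^{M/2}}\prod_{j=1}^dh_j^{1/2}x_j^{m_j/2}y_j^{-(m_j+1)/2}. \tag{6.8}$$

For $j<d$, the identity $h_j-h_{j+1}=2\gamma\nu_j$ gives $(m_j+1)y_j=m_{j+1}x_{j+1}+2\gamma\nu_j$. By the weighted arithmetic-geometric mean inequality,

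$$y_j^{(m_j+1)/2}\ge\gamma\nu_j\,x_{j+1}^{m_{j+1}/2}.$$

This cancels all intermediate factors in (6.8). The remaining factors satisfy

$$\frac{\prod_{j\le d}h_j^{1/2}}{\prod_{j<d}\gamma\nu_j}=\gamma^{1-d/2}\sqrt{\nu(\nu+d)},\qquad y_d=\gamma\nu,\qquad x_1=\gamma(\nu+d)+\frac{B-\gamma\ell d}{M-1}.$$

Using $1+x\le e^x$ and $1/\{\gamma(\nu+d)\}=\lambda\nu/d$, we get

$$x_1^{(M-1)/2}\le\{\gamma(\nu+d)\}^{(M-1)/2}\exp\Big\{\frac\lambda2\Big(\frac\nu dB-\gamma\nu\ell\Big)\Big\}.$$

The powers of $\gamma$ cancel. Multiplying (6.8) by $e^{\alpha\lambda/2}$ yields

$$\mathbf E_\delta\,e^{-\alpha(\|\delta\|^2-\lambda)/2}L_\delta\le A_\nu\exp\Big\{\frac\lambda2\Big(\frac\nu dB-R\Big)\Big\},\qquad A_\nu=\Big(\frac m\nu\Big)^{m/2}\Big(\frac{\nu+d}M\Big)^{M/2}.$$

On $\mathcal W$,

$$|\alpha(\|\delta\|^2-\lambda)|\le\eta\lambda R+\frac{\eta d\ell}{\nu+d}.$$

The last term is at most $\eta a/\tau$ in case (A), at most $\eta am/M=O(\sqrt{\log b})$ in case (B), and at most $\eta m$ in case (C). It is therefore $o(\log b)$. Consequently, uniformly in $Q$,

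$$\log L\le\log A_\nu+\frac\lambda2\Big\{\frac\nu dB-(1-\eta)R\Big\}+o(\log b). \tag{6.9}$$

*Step 3. Moments of $L$.* Put $z=q_0\lambda(\nu/d+1-\eta)/2$.

In case (A), writing $A_\nu=(m/M)^{m/2}(\nu/M)^{d/2}(1+d/\nu)^{M/2}$ gives

$$\log A_\nu\le-\frac{md}{2M}+\frac d2\log\frac{\tau d}a+\frac a{2\tau}.$$

The middle term of (6.9) equals $zB/q_0-(1-\eta)\lambda/2$, and $2z/M\to q_0\tau<1$. By the first bound in (6.4),

$$\limsup\frac{\log\mathbf E_0L^{q_0}}{\log b}\le q_0\{r/\tau-r-\kappa+\kappa\log(\kappa\tau/r)\}-\kappa\log(1-q_0\tau),$$

with $0\log0=0$. The right side equals $\Psi_r(q_0)$ if $\kappa>0$. If $\kappa=0$, it tends to $\Psi_r(q_0)$ as $\tau\uparrow1/q_0$.

In cases (B) and (C), $A_\nu=(1+a/M)^{M/2}(1+a/d)^{-d/2}$, so that

$$\log A_\nu=\frac12\int_0^a\frac{mx\,dx}{(M+x)(d+x)}. \tag{6.10}$$

In case (B), this is at most $ma^2/(4dM)=r\log b$. The middle term of (6.9) equals

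$$\frac z{q_0}\Big(B-\frac dM\Big)-\frac{\lambda\ell}{2M}+\frac{\eta\lambda m}{2M}=\frac z{q_0}\Big(B-\frac dM\Big)-(2r+o(1))\log b.$$

Here $z\sim q_0aM/(2d)=o(M)$. The second bound in (6.4) gives $\log\mathbf E_0L^{q_0}\le\{rq_0^2-rq_0+o(1)\}\log b$.

In case (C), (6.10) is at most $\frac m2\{\log(1+r)-r/(1+r)\}$. The middle term of (6.9) equals $\lambda\nu/(2d)-zR/q_0$, where $\lambda\nu/d\sim mr/(1+r)$ and $2z/M\to q_0r$. The third bound in (6.4) gives $\log\mathbf E_0L^{q_0}\le\{\Psi_r(q_0)+o(1)\}\log b$.

In all three cases, for large $b$,

$$\mathbf E_0L^{q_0}\le b^{\Psi_r(q_0)+\varepsilon/2}. \tag{6.11}$$

*Step 4. The gradient.* The expansion

$$\mathbf E\cosh(x\chi_k)=\sum_{i\ge0}\frac{(k/2)_i}{(1/2)_i}\frac{(x^2/2)^i}{i!}$$

shows that the logarithmic derivative of this function with respect to $x^2/2$ lies in $[1,k]$.

Regard (6.7) as a function of $w\in\mathbb R^M$. Its Euclidean gradient is at least as long as its spherical gradient. For $j\le d$ and $\delta\in\mathcal W$,

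$$|\partial_j\log L_\delta|\le|w_j|\max\Big\{\sum_{k<j}\delta_k^2,\ m_j\delta_j^2\Big\}\le\frac{m\log^2b}{\nu\gamma(\nu_j+1)}|w_j|.$$

We used $\sum_{k<j}1/h_k\le1/\{\gamma(\nu_j+1)\}$ and $1\le m_j/\nu_j\le m/\nu$. For $j>d$, we have $|\partial_j\log L_\delta|\le2\lambda|w_j|$. Since $\nabla\log L$ is a weighted average of the vectors $\nabla\log L_\delta$,

$$D\le\bar D:=\frac{m^2\log^4b}{\nu^2\gamma^2}\sum_{j\le d}\frac{w_j^2}{(\nu_j+1)^2}+4\lambda^2R.$$

Now $\mathbf E_0w_j^2=1/M$ and $\sum_j(\nu_j+1)^{-2}\le\gamma\lambda$. Hence

$$\frac{\mathbf E_0\bar D}M\le5\,\frac m\nu\cdot\frac{m\lambda^2}{dM}\,\log^4b\le b^{o(1)}$$

in each of the cases (A)–(C). For fixed $k$, the $L^k$ norm of a squared coordinate of a uniform unit vector is $O(1/M)$. Minkowski's inequality therefore gives $\|D/M\|_k\le b^{o(1)}$. By Hölder's inequality and (6.11),

$$\mathbf E_0L^q(1+D/M)\le(\mathbf E_0L^{q_0})^{q/q_0}\|1+D/M\|_{q_0/(q_0-q)}\le b^{\Psi_r(q_0)+\varepsilon}.$$

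*Step 5. Case (D).* Take $\delta^{(i)}=\pm\sqrt\lambda\,e_d$ with a random sign, where $\lambda=a(1+1/n)^i$. Let $Z\sim N(0,1)$. A symmetrized $\chi_{m+1}$ variable has density proportional to $|x|^me^{-x^2/2}$, so (6.7) becomes

$$L=e^{-\lambda R/2}\varphi(\sqrt\lambda\,w_d),\qquad\varphi(x)=\frac{\mathbf E|Z+x|^m}{\mathbf E|Z|^m}.$$

We have $\|Z+x\|_m\ge\|Z\|_m\ge c\sqrt m$. Minkowski's and Hölder's inequalities give

$$\varphi(x)\le(1+C|x|/\sqrt m)^m,\qquad|\varphi'(x)/\varphi(x)|\le m/\|Z+x\|_m\le C\sqrt m.$$

Thus $D\le Cm\lambda(1+\lambda R)$.

Under $\mathbf P_0$, the variable $w_d^2/B$ is independent of $R$, and its $m$th moment is $(1/2)_m/(d/2)_m\le(2m/d)^m$. Using $w_d^2\le w_d^2/B$, $\lambda\ge d$ and (6.4), we obtain

$$\mathbf E_0L^2(1+\lambda R)\le2\mathbf E_0\,\varphi(\sqrt\lambda\,w_d)^2e^{-\lambda R/2}\le(C\lambda/d)^m(\lambda/M)^{-m/2}=b^{r+o(1)}.$$

The last equality uses $m=o(\log b)$ and $M\sim d$. Finally, $m\lambda/M=b^{2r/m_0+o(1)}$, and both assertions for case (D) follow. □

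## References

[1] Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, Hoboken.

[2] Arias-Castro, E. and Wang, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. *TEST* **26** 71–94.

[3] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* **6** 311–329.

[4] Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics* **43** 2055–2085.

[5] Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **57** 103–128.

[6] Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory* **60** 2217–2232.

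[7] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[8] Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A* **367** 4449–4470.

[9] Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *The Annals of Statistics* **41** 2537–2571.

[10] Giri, N. and Kiefer, J. (1964). Local and asymptotic minimax properties of multivariate tests. *The Annals of Mathematical Statistics* **35** 21–35.

[11] Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *The Annals of Mathematical Statistics* **34** 1524–1535.

[12] Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. *Philosophical Transactions of the Royal Society A* **367** 4427–4448. See also arXiv:0903.4807.

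[13] Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. *Proceedings of the National Academy of Sciences* **106** 8859–8864.

[14] Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

[15] Pavlenko, T., Stepanova, N. and Thompson, L. (2022). Adaptive threshold-based classification of sparse high-dimensional data. *Electronic Journal of Statistics* **16** 1952–1996.
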